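# Non-Stationary Lipschitz Bandits: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit bandits on a continuum of arms whose Lipschitz mean reward changes arbitrarily over time. Nguyen, Gaucher and Vernade (2025) showed that their algorithm MDBE has expected dynamic regret $O(\log^2(T)\sum_i n_i^{2/3})$, where the $n_i$ are the unknown lengths of the significant phases. We give a short, self-contained proof of this theorem, for the same algorithm and with the same logarithmic factor. The proof is carried out on the tree of time intervals in which replays can take place. A telescoping sum handles all overlapping replays, and a covering by nodes of the tree replaces the analysis of bad segments and well-timed replays.

## 1 Introduction

A seller who adjusts a price every day chooses among a continuum of actions, and learns about a demand that does not stay still. Nearby prices earn similar revenues, but the best price may move without warning. Non-stationary Lipschitz bandits model this situation.

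For finitely many arms, Auer et al. (2019) and Chen et al. (2019) showed that the number of changes need not be known, provided that discarded arms are replayed at random times. Suk and Kpotufe (2022) then showed that one only pays for *significant shifts*, which occur when every arm has accumulated a large regret.

Nguyen et al. (2025) carried this result over to the arm space $[0,1]$. Their algorithm, Multi-Depth Bin Elimination (MDBE), attains the optimal rate $\widetilde O(\tilde L^{1/3}T^{2/3})$ over $T$ rounds with $\tilde L$ significant phases. Their proof is long and, to our knowledge, is the only one available.

### 1.1 Outline and contributions

We ask: *how much of this analysis does the guarantee of MDBE require?* The possible replay intervals form an 8-ary tree, and working on that tree shortens both of the hard steps.

**Overlapping replays.** Short replays interrupt long ones, so the rounds controlled by a given replay do not form an interval. We charge each replay for the difference between its own average regret and that of the next longer replay. These charges telescope. Each is a sum over an interval, which is what the eviction test controls.

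**Undetected shifts.** For every bin, the original proof cuts time recursively into bad segments. It assigns each segment a midpoint and a matching depth, and shows that a replay starting at the right moment evicts the bin. It then defines a bad round and proves, by a Chernoff bound, that such a replay arrives before that round. We use none of these objects. We look only at the nodes of the tree on which an arm has large regret. Any replay on such a node evicts the arm, so the regret of a surviving arm is controlled by a waiting time for independent coins.

Sections 2 and 3 recall the setting and the algorithm. Section 4 states the results, and Section 5 presents the three propositions behind the upper bound. Appendix A gives its complete proof, which invokes no result from the bandit literature.

### 1.2 Related Work

**Tracking significant shifts.** The algorithm and both theorems below are due to Nguyen et al. (2025). We keep several ideas that they adapted from Suk and Kpotufe (2022): concentration of importance-weighted gaps, comparison with a last surviving arm, a harmonic sum over the order of eviction, and the matching of episodes to phases. Abbasi-Yadkori et al. (2023) also compare with a surviving arm. The bad-segment method that we avoid comes from Suk and Kpotufe (2022). Akhtar et al. (2026) use the MDBE bound as a black box for smoothly drifting gaps.

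**Trees of time intervals.** Dyadic covers of time are standard in adaptive online learning (Daniely et al., 2015), and aligned random schedules appear in Wei and Luo (2021). Zhang (2026) combines dyadic covers with randomized subroutines to obtain adaptive switching regret for finitely many arms, with a different algorithm. Our selection of maximal intervals is modelled on the stopping-time decomposition of Calderón and Zygmund (1952).

### 1.3 Notations

Logarithms are natural and $T\ge3$. Time intervals are sets of consecutive integers. The **weight** of an interval $I$ is $w(I)=|I|^{2/3}$. We write $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on everything that precedes the sampling of the arm at round $t$, including the current replay schedule.

## 2 Problem setting

Functions $\mu_1,\dots,\mu_T:[0,1]\to[0,1]$, all 1-Lipschitz, are fixed in advance. At round $t$ the learner plays $x_t\in[0,1]$ and receives $Y_t\in[0,1]$, whose mean given $x_t$ and the past is $\mu_t(x_t)$. Set
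$$
\delta_t(x)=\max_y\mu_t(y)-\mu_t(x),\qquad \Delta_I(x)=\sum_{t\in I}\delta_t(x),\qquad R_T=\sum_{t=1}^T\delta_t(x_t).
$$

### 2.1 Significant regret and significant shifts

**Definition 1 (Significant phases; Nguyen et al., 2025).** An arm $x$ has *significant regret* on $[s,t]$, where $s<t$, if $\Delta_{[s,t]}(x)\ge\log(T)(t-s)^{2/3}$. Put $\tau_0=1$. Let $\tau_i$ be the first round in $(\tau_{i-1},T]$ by which every arm has had significant regret on some subinterval of $[\tau_{i-1},\tau_i]$. If there is no such round, put $\tau_i=T+1$ and $\tilde L=i$. The *phases* are the intervals $[\tau_{i-1},\tau_i)$, $1\le i\le\tilde L$.

By the minimality of $\tau_i$, each phase $P$ has a **safe arm** $x_P$, satisfying
$$
\Delta_I(x_P)\le \log(T)\,w(I)\qquad\text{for every interval } I\subseteq P. \tag{1}
$$
For $|I|=1$ this holds because $\delta_t\le1$. The upper bound uses no other property of the phases.

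## 3 Algorithm MDBE: Multi-Depth Bin Elimination

We restate the algorithm, indexing active sets by replays rather than by depths.

**Discretization.** The *bins of depth* $d$ are the $2^d$ intervals of length $2^{-d}$ that partition $[0,1]$.

**Episodes and blocks.** An episode runs blocks of depths $m=1,2,\dots$ in turn. A block of depth $m$ lasts $8^m$ rounds, unless a restart or the horizon cuts it short, together with its replays.

**Replays.** The **cells** of a block of depth $m$ starting at round $b$ are the intervals
$$
[\,b+j8^d,\ b+(j+1)8^d\,),\qquad 0\le d\le m,\quad 0\le j<8^{m-d}.
$$
Such a cell has depth $d$ and weight $4^d$, and we call it *initial* if $j=0$. Under inclusion, the cells form an 8-ary tree whose *root* is the cell of depth $m$.

The root is always a **replay**. When the block starts, each non-initial cell is independently declared a replay with probability $j^{-1/2}$. A replay $J$ is *running* at the rounds $t\in J$. It keeps a set of *active* bins of its own depth, and all of them are active when it starts. The start of a replay does not reset the other replays (here we follow the full pseudocode in Appendix B of Nguyen et al.). Let $A_J(t)\subseteq[0,1]$ be the union of the bins active in $J$ at the beginning of round $t$.

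**Sampling scheme.** Start from $B=[0,1]$ and visit the running replays from shortest to longest. At each one, replace $B$ by a uniformly chosen active bin of that replay contained in $B$, and stop if there is none. Draw $x_t$ uniformly from the final $B$.

**Bin eviction criterion.** Let $p_t(B)=\mathbb P_{t-1}(x_t\in B)$ and $\hat\mu_t(B)=Y_t\mathbf 1\{x_t\in B\}/p_t(B)$. After round $t$, each running replay $J$, of depth $d$ say, tests whether
$$
\sum_{u=s}^t\big(\hat\mu_u(B')-\hat\mu_u(B)\big)>c_0\log(T)\,\sigma+\frac{4(t-s)}{2^d},
\qquad \sigma=\sqrt{\max\{(t-s)2^d,\,4^d\}}. \tag{$\star$}
$$
It does so for all $s\le t$ in $J$ and all bins $B,B'$ active in $J$ at round $t$. If $(\star)$ holds, $B$ is *evicted*: the region $B$ is removed from $J$ and from all longer running replays. If the root has no active bin left, the algorithm *restarts* with a new episode.

We allow any constant $c_0\ge13$. This includes the value $3+7(e-1)\sqrt2\approx20$ chosen by Nguyen et al.

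## 4 Main results

We first recall the benchmark. Appendix B deduces it from the stationary lower bound.

**Theorem 1 (Lower bound on the dynamic regret).** *There is a constant $c>0$ such that, for every $1\le L\le T$ and every algorithm, some environment with at most $L$ phases has $\mathbb E[R_T]\ge cL^{1/3}T^{2/3}$.*

Our contribution is a new proof of the matching upper bound, Theorem 2 of Nguyen et al. (2025).

**Theorem 2 (Adaptive upper bound on dynamic regret).** *There is a constant $C$, depending only on $c_0$, such that in every environment MDBE satisfies*
$$
\mathbb E[R_T]\ \le\ C\log^2(T)\sum_{i=1}^{\tilde L}(\tau_i-\tau_{i-1})^{2/3}\ \le\ C\log^2(T)\,\tilde L^{1/3}T^{2/3}.
$$

Hence MDBE is minimax optimal up to logarithmic factors.

## 5 Proof intuition of Theorem 2

The two logarithms in Theorem 2 are
$$
\theta=(c_0+16)\log T\qquad\text{and}\qquad h=3\log T .
$$
The first measures the precision of the test. The second pays for the number of bins.

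### 5.1 Estimating the reward gaps

The observations enter the analysis only through the following statement.

**Proposition 1 (Guarantees of the test).** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le60/T$ on which both of the following hold.*

*(a) If a replay $J$ is running at rounds $s\le t$ and $x,y\in A_J(t)$, then $|\Delta_{[s,t]}(x)-\Delta_{[s,t]}(y)|\le\theta\,w(J)$.*

*(b) A test on an interval contained in a phase $P$ never evicts a bin containing $x_P$.*

### 5.2 Regret within a block

Fix a block of depth $m$. Let $Q$ be the interval of rounds that it actually plays, and let $\mathcal H$ be the history before its replays are drawn. Let $G$ be the set of midpoints of the $2^m$ bins of depth $m$. The root still has an active bin at the beginning of the last round of $Q$. Let $x^*\in G$ be the midpoint of the leftmost such bin, and call it the **survivor**.

Relative to the survivor, each replay costs its own weight up to logarithms, however the replays overlap.

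**Proposition 2 (Regret against the survivor).** *The total weight $U$ of the replays of the block satisfies $\mathbb E[U\mid\mathcal H]\le6\cdot4^m$. On $\mathcal E$,*
$$
\sum_{t\in Q}\mathbb E_{t-1}[\delta_t(x_t)]\le\Delta_Q(x^*)+3h\theta\,U .
$$

### 5.3 Detecting significant shifts

It remains to bound the regret of the survivor. Call a cell $I$ **costly** for an arm $x$ if $I$ lies within one phase and $\Delta_I(x)>2\theta\,w(I)$.

Up to a factor of order $\theta$, the regret of an arm is at most the weight of the phases plus the weight of its costly cells. An arm survives only while none of its costly cells is replayed. A non-initial cell $I$ is replayed with probability at least $w(I)/4^m$, so the costly weight that passes unnoticed is of order $4^m$.

**Proposition 3 (Regret of the survivor).** *There is a random variable $W\ge0$ with $\mathbb E[W\mid\mathcal H]\le2h4^m$ such that, on $\mathcal E$,*
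$$
\Delta_Q(x^*)\le44\,\theta\sum_{\text{phases }P}w(P\cap Q)+4\theta\,W .
$$

Theorem 2 follows by summing over blocks, since a phase meets at most two episodes on $\mathcal E$.

## 6 Conclusion

The guarantee of MDBE follows from one concentration bound, one telescoping sum and one covering argument. Apart from its tree structure and independence, the schedule is used in only two ways. The expected total weight of the replays is $O(4^m)$, and each non-initial cell $I$ is replayed with probability at least $w(I)/4^m$. It would be interesting to know whether aligned schedules give equally short proofs for contextual and dueling bandits.

## References

- Y. Abbasi-Yadkori, A. György and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 24(288), 2023.
- F. Akhtar, M. Roy and S. Gujar. Adaptive continuum-armed bandits under Hölder gap drift. arXiv:2612.11488, 2026.
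- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Mathematica*, 88, 1952.
- Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *COLT*, 2019.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- N. Nguyen, S. Gaucher and C. Vernade. Non-stationary Lipschitz bandits. *NeurIPS*, 2025. arXiv:2505.18871.
- A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 12, 2019.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
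- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

# Appendix

## A Proof of the upper bound of MDBE (Theorem 2)

We begin with three direct consequences of the algorithm.

First, each region $A_J(t)$ shrinks as $t$ grows, and
$$
A_{J'}(t)\subseteq A_J(t)\qquad\text{for running replays } J\subseteq J'. \tag{2}
$$
Indeed, this holds when $J$ starts, and whatever is removed from $J$ is also removed from $J'$.

Second, an active bin $B$ of depth $d$ has $p_t(B)\ge2^{-d}$. To see this, let $d_1<\dots<d_k=d$ be the depths, up to $d$, of the running replays, and put $d_0=0$. By (2), the bins containing $B$ at depths $d_1,\dots,d_k$ are all active. The $i$-th sampling step picks the right one with conditional probability at least $2^{d_{i-1}-d_i}$.

Third, a block of depth $m$ is reached only if $8^{m-1}\le T$. Hence $2^m\le2T^{1/3}$ and $1+\log 2^m\le h$, and there are at most $4T^{1/3}$ bins of reachable depth.

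### A.1 Concentration and eviction (Proposition 1)

Fix a bin $B$ of reachable depth $d$ and an interval $[s,t]\subseteq[1,T]$ with $n\le8^d$ rounds. The quantity $\sigma$ in $(\star)$ satisfies
$$
2^d\le\sigma\le4^d,\qquad n2^{-d}\le n^{2/3}\le\sqrt{n2^d}\le\sqrt2\,\sigma. \tag{3}
$$

Let $X_u=\hat\mu_u(B)-\mathbb E_{u-1}[\hat\mu_u(B)]$ if $p_u(B)\ge2^{-d}$, and let $X_u=0$ otherwise. These are martingale differences with $|X_u|\le2^d\le\sigma$ and $\mathbb E_{u-1}[X_u^2]\le2^d$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb E\exp\Big(\pm\frac1\sigma\sum_{u=s}^tX_u\Big)\le\exp\big(n2^d/\sigma^2\big)\le e^2 .
$$
Let $\mathcal E$ be the event that $|\sum_{u=s}^tX_u|\le4\sigma\log T$ for all such $B$, $s$ and $t$. Markov's inequality and a union bound give
$$
\mathbb P(\mathcal E^c)\le4T^{1/3}\cdot T^2\cdot2e^2T^{-4}\le60/T .
$$

Now work on $\mathcal E$, and let $Z$ be the left-hand side of a test $(\star)$ performed by the algorithm. Both of its bins are active throughout $[s,t]$. The mean $\mathbb E_{u-1}[\hat\mu_u(B)]$ is a weighted average of $\mu_u$ over $B$, so it is within $2^{-d}$ of $\mu_u(x)$ for every $x\in B$. The same holds for $B'$. By (3), for all $x\in B$ and $y\in B'$,
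$$
\big|Z-\big(\Delta_{[s,t]}(x)-\Delta_{[s,t]}(y)\big)\big|\le8\sigma\log T+2n2^{-d}\le11\,\sigma\log T. \tag{4}
$$

*Proof of (a).* Let $d$ be the depth of $J$. If $s<t$, the bins of $x$ and $y$ both survived round $t-1$, so $(\star)$ failed on $[s,t-1]$ for both orderings of these bins. By (3) and (4),
$$
|\Delta_{[s,t-1]}(x)-\Delta_{[s,t-1]}(y)|\le(c_0+11)4^d\log T+4\cdot4^d .
$$
This is trivially true if $s=t$. Round $t$ adds at most $1$, so the total is at most $\theta4^d$.

*Proof of (b).* Suppose that $[s,t]\subseteq P$ and $x_P\in B$. Since $\Delta_{[s,t]}(y)\ge0$, inequalities (4), (1) and (3) give
$$
Z\le\Delta_{[s,t]}(x_P)+11\sigma\log T\le(\sqrt2+11)\,\sigma\log T\le c_0\,\sigma\log T .
$$
So $(\star)$ fails. ∎

### A.2 Telescoping over replays (Proposition 2)

**Weight of the replays.** Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$,
$$
\mathbb E[U\mid\mathcal H]\le4^m+\sum_{d<m}4^d\cdot2\cdot8^{(m-d)/2}\le4^m\Big(1+2\sum_{k\ge1}2^{-k/2}\Big)\le6\cdot4^m .
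$$

**Averages over active sets.** Work on $\mathcal E$. For a replay $J$ and $t\in J\cap Q$, let $g_J(t)$ be the average of $\delta_t(x)-\delta_t(x^*)$ over $x\in G\cap A_J(t)$. This set contains $x^*$ by (2). We claim that for any replays $J\subseteq J'$, possibly equal,
$$
\Big|\sum_{t\in J\cap Q}g_{J'}(t)\Big|\le h\theta\,w(J). \tag{5}
$$

We may assume that $J$ meets $Q$. Let $r$ be its first round. For $t\in J\cap Q$, put $S_t=G\cap A_{J'}(t)$ and $a_t=1/|S_t|$, and set $a_{r-1}=0$. The sets $S_t$ shrink, so $a_t$ is nondecreasing. For $x\in S_r$, let $t_x$ be the last round of $J\cap Q$ with $x\in S_{t_x}$. By summation by parts, the contribution of $x$ to the sum in (5) is
$$
\sum_{t=r}^{t_x}a_t\big(\delta_t(x)-\delta_t(x^*)\big)=\sum_{s=r}^{t_x}(a_s-a_{s-1})\big(\Delta_{[s,t_x]}(x)-\Delta_{[s,t_x]}(x^*)\big).
$$
By (2), both $x$ and $x^*$ lie in $A_J(t_x)$. Proposition 1(a) therefore bounds this contribution in absolute value by $\theta w(J)/|S_{t_x}|$. If the points $x$ are listed by decreasing $t_x$, the $k$-th one has $|S_{t_x}|\ge k$. Since $\sum_{k\le2^m}1/k\le h$, the claim follows.

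**Telescoping.** For a replay $J$ other than the root, let $J^+$ be the shortest replay strictly containing it. For the root, set $g_{J^+}=0$.

Let $J_t$ be the shortest replay running at round $t$, so that the running replays are $J_t,J_t^+,J_t^{++},\dots$ The arm $x_t$ lies in a uniformly chosen active bin of $J_t$. These bins have width $|J_t|^{-1/3}$ and contain equally many points of $G$. Since $\delta_t$ is 1-Lipschitz,
$$
\mathbb E_{t-1}[\delta_t(x_t)]-\delta_t(x^*)\le g_{J_t}(t)+|J_t|^{-1/3}\le\sum_{\text{replays }J\ni t}\Big(g_J(t)-g_{J^+}(t)+|J|^{-1/3}\Big).
$$
Sum over $t\in Q$ and exchange the two sums. By (5), applied with $J'=J$ and with $J'=J^+$, each replay $J$ contributes at most $(2h\theta+1)w(J)\le3h\theta\,w(J)$. ∎

### A.3 Costly cells (Proposition 3)

**Covering.** Let $W^*$ be the total weight of the cells contained in $Q$ that are costly for $x^*$. For each phase $P$, consider the cells contained in $P\cap Q$ that are not costly for $x^*$, and call the maximal ones *pieces*. A single round is never costly, so the pieces partition $P\cap Q$. There are two kinds.

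- *The parent of the piece is contained in $P\cap Q$.* By maximality, this parent is costly. The eight children of a cell together weigh twice as much as the cell. Over all phases, these pieces therefore weigh at most $2W^*$.
- *The piece has no parent contained in $P\cap Q$.* Then it is the root, or its parent crosses one of the two ends of $P\cap Q$. So there are at most 16 such pieces of each depth $d$, and $4^d\le w(P\cap Q)$ whenever there is one. They weigh at most $16\cdot\frac43\,w(P\cap Q)\le22\,w(P\cap Q)$ in total.

Every piece $I$ satisfies $\Delta_I(x^*)\le2\theta\,w(I)$. Hence
$$
\Delta_Q(x^*)\le44\,\theta\sum_Pw(P\cap Q)+4\theta\,W^*. \tag{6}
$$

**On $\mathcal E$, no replay contained in $Q$ is costly for $x^*$.** Let $J\subseteq P\cap Q$ be a replay. It loses points only through its own tests and those of the replays inside it. All these tests are on subintervals of $P$. By Proposition 1(b), $x_P$ is therefore still active in $J$ at the last round of $J$. So is $x^*$, by (2). Proposition 1(a) and (1) give
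$$
\Delta_J(x^*)\le\Delta_J(x_P)+\theta\,w(J)\le2\theta\,w(J).
$$

**Waiting for a replay.** Condition on $\mathcal H$. For each $x\in G$, list the non-initial cells of the whole tree that are costly for $x$, in order of their last round, breaking ties by length. This list is determined by $\mathcal H$. Its cells are replays independently, and a cell $I$ of depth $d$ is a replay with probability
$$
j^{-1/2}\ge8^{(d-m)/2}\ge4^{d-m}=w(I)/4^m .
$$
Let $W_x$ be the total weight of the cells listed before the first replay, or of the whole list if it contains no replay. If $W_x>z4^m$, then the shortest prefix of weight greater than $z4^m$ contains no replay. This has probability at most $e^{-z}$, because $1-p\le e^{-p}$. By a union bound over $G$,
$$
\mathbb E\Big[\max_{x\in G}W_x\,\Big|\,\mathcal H\Big]\le4^m\int_0^\infty\min\{1,2^me^{-z}\}\,dz=(1+\log2^m)\,4^m\le h4^m .
$$

Set $W=\max_{x\in G}W_x+\frac43\cdot4^m$, so that $\mathbb E[W\mid\mathcal H]\le2h4^m$. In the list of $x^*$, the cells contained in $Q$ form a prefix, and on $\mathcal E$ this prefix contains no replay. The initial cells weigh at most $\frac43\cdot4^m$ in total. Thus $W^*\le W$ on $\mathcal E$, and (6) completes the proof. ∎

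### A.4 Conclusion of the proof

Let $\Lambda=\sum_Pw(P)$, and let $M$ be the sum of $4^m$ over all blocks that are started, $m$ being the depth of the block.

**Summing over blocks.** A nonempty intersection $P\cap Q$ begins at the first round of $P$ or at the first round of $Q$. Charging it to that phase or that block gives $\sum_{P,Q}w(P\cap Q)\le\Lambda+M$.

We have $\mathbb E[R_T]=\mathbb E\sum_t\mathbb E_{t-1}[\delta_t(x_t)]$, to which $\mathcal E^c$ contributes at most $60$. On $\mathcal E$ we apply Propositions 2 and 3 to every block, writing $U_k$ and $W_k$ for the variables of the $k$-th block. The resulting bounds are nonnegative, so we may drop the indicator of $\mathcal E$. The existence and the depth of the $k$-th block are determined by the history before it. The tower rule therefore gives
$$
\begin{aligned}
\mathbb E[R_T]&\le60+44\theta\big(\Lambda+\mathbb E[M]\big)+\mathbb E\sum_k\big(3h\theta\,U_k+4\theta\,W_k\big)\\
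&\le60+44\theta\big(\Lambda+\mathbb E[M]\big)+26\,h\theta\,\mathbb E[M].
\end{aligned}\tag{7}
$$

**Relating episodes and phases.** An episode $F$ whose last block has depth $m$ lasts at least $8^{m-1}$ rounds. It therefore contributes at most $\frac43\cdot4^m\le6\,w(F)$ to $M$. In particular, $M\le6T$ always holds.

On $\mathcal E$, an episode contained in a phase $P$ cannot end with a restart, because $x_P$ stays active in the root by Proposition 1(b). Hence a phase meets at most two episodes: if it met three, it would contain the middle one. Since $n\mapsto n^{2/3}$ is subadditive, on $\mathcal E$ we get
$$
M\le6\sum_Fw(F)\le6\sum_F\ \sum_{P:\,P\cap F\ne\emptyset}w(P)\le12\Lambda .
$$

Thus $\mathbb E[M]\le12\Lambda+360$. Since $\Lambda\ge1$ and $h\theta=3(c_0+16)\log^2T$, inequality (7) yields $\mathbb E[R_T]\le C\log^2(T)\,\Lambda$. Finally, $\Lambda\le\tilde L^{1/3}T^{2/3}$ by Hölder's inequality. ∎

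## B Proof of the lower bound (Theorem 1)

We use the classical stationary bound (Kleinberg, 2004; see Slivkins, 2019, Chapter 4). It provides a constant $c'>0$ such that, for every horizon $n$ and every randomized algorithm, some stationary 1-Lipschitz instance with rewards in $[0,1]$ forces expected regret at least $c'n^{2/3}$.

As in Nguyen et al. (2025), we concatenate $L$ stationary instances, each of length $n=\lfloor T/L\rfloor$. Once the first $k$ instances are fixed, the behaviour of the learner over the next $n$ rounds is that of a randomized algorithm with horizon $n$. Choose instance $k+1$ to be hard for this algorithm. Extend the last instance to round $T$.

The expected regret is at least $c'Ln^{2/3}\ge\frac{c'}2L^{1/3}T^{2/3}$. For each $i<\tilde L$, the mean reward must change between rounds $\tau_{i-1}$ and $\tau_i$, since otherwise an optimal arm would have zero regret on $[\tau_{i-1},\tau_i]$. There are at most $L-1$ changes, so $\tilde L\le L$. ∎
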